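# How Malicious Noise Changes the Sample Complexity of Imbalanced Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the rare mean in a mixture of two Gaussians with a common covariance, when some samples come from an arbitrary distribution. The rare component has a small weight $w_2$, the noise has weight $w_3<w_2$, and the squared Mahalanobis separation $\lambda$ exceeds a large constant. In every dimension $n\ge2$, we determine the minimax error, whenever it is small enough, up to a power of $\log(1/w_2)$. For $\lambda=2r\log(1/w_2)$ with $r<1$, noise far rarer than the rare component can raise the sample complexity by a power of $1/w_2$. When only the direction of the rare mean and the law of the noise are unknown, $w_3/w_2$ is fixed, and $n\ge w_2^{-3}$, we also identify a phase of partial recovery and the exact leading constant of the error in it. The lower bounds are unconditional. The matching estimators are not computationally efficient.

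## 1 Introduction

Gaussian mixtures and gross errors [2] are two of the standard models of statistics. A single Gaussian can be estimated efficiently in the presence of such errors [3], and so can a mixture of a fixed number of Gaussians [4, 5]. For separated spherical mixtures with unequal weights, nearly optimal errors are attainable from quasi-polynomially many samples [6]. Without noise, the statistical cost of a rare component is understood in one dimension [7, 8, 9] and for bounded separation [10]. These results do not determine the sample complexity when imbalance and noise occur together.

That combination is the subject of Xu and Marecek [1].

**Definition 1 (Noisy 2-GMM).** We observe $m$ independent samples in $\mathbb R^n$ from
$$P=w_1N(\mu_1,\Sigma)+w_2N(\mu_2,\Sigma)+w_3Q,\qquad \|\mu_2-\mu_1\|_\Sigma^2\ge\lambda,$$
where $Q$ is arbitrary and $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$. The error of an estimate is $\|\hat\mu_2-\mu_2\|_\Sigma$. The minimax error and the sample complexity refer to success probability $3/4$ on every instance.

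**Assumption 1.** $n\ge2$, $0\le w_3<w_2\le c_0$ and $\lambda\ge1/c_0$, for a small absolute constant $c_0$.

We write $L=\log(1/w_2)$ and $\gamma=w_3/w_2$. For spherical components, the bound in [1] is an error of $O((\gamma+\epsilon)\sqrt{\log n})$ from roughly $n/(w_2\epsilon^2)$ samples, provided that $\lambda\gtrsim\sqrt{nL}+L$. That paper closes by asking whether its sample complexity is tight.

A natural guess is that the minimax error is the larger of the error without noise and the error with unlimited samples. This is the general lower bound of Chen, Gao and Ren [11], which is tight in many models. Here it fails.

For example, suppose that $\mu_1=0$, $\Sigma=I$ and $\|\mu_2\|^2=\lambda=\frac23L$ are known. Let $w_2\to0$, with $n\ge w_2^{-3}$ and $m=nw_2^{-3/2}$.

- Without noise, the minimax error is at most $w_2^{1/12+o(1)}$.
- With $w_3=w_2/100$ and unlimited samples, it is below $0.03$.
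- With $w_3=w_2/100$ and $m$ samples, it is $(\frac18+o(1))\sqrt\lambda$, which diverges.

Our contributions, under Assumption 1, are the following.

- We give an explicit rate in $n,m,w_2,w_3,\lambda$. Whenever it is below a negative power of $L$, it equals the minimax error up to a power of $L$ (Theorem 3.1). The covariance may be unknown and arbitrarily ill-conditioned.
- We deduce the exact sample exponent for polynomially small errors (Corollary 3.2). For $\lambda=2rL$ with $r\le1/3$ and errors of order $\gamma$, the noise has the effect of halving $\lambda$.
- With known dominant component, weights and separation, fixed $\gamma$, and $n\ge w_2^{-3}$, we find the exact sample exponent for each error proportional to $\sqrt\lambda$ (Theorem 3.3). This separates malicious noise from total-variation noise by a polynomial factor (Proposition 4.1).

The closest earlier results concern one dimension or two hypotheses. Our noise-free exponent is Ingster's detection boundary [7, 8] in other coordinates, and Cai, Jin and Low [9] show that it governs estimation of $w_2$. Our exponent $2-r$ corresponds to the line above which the estimator of Meinshausen and Rice [14] is consistent. That line is suboptimal without noise [9], and we show that it becomes a barrier with noise. That noise discounts extreme likelihood ratios goes back to Huber [12], and the consequences for binary testing are studied in [13]. Interactions between noise and dimension are known in mean testing [15] and for missing data [16].

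## 2 The Algorithms

Our first estimator is a minimum-distance estimator in the sense of Yatracos [17]. As in higher criticism [8], the distance is normalised to be sensitive to rare events.

Let $\mathcal A$ consist of the intersections of at most two closed half-spaces, including $\mathbb R^n$. Let $P_m$ be the empirical distribution, and set
$$D(P,P')=\sup_{A\in\mathcal A}\Big|\sqrt{P(A)+W^2}-\sqrt{P'(A)+W^2}\Big|.$$

**Algorithm 1 (Fit with the least noise).**
*Input:* the samples, and any $W$ with $1-w_1\le W\le4(1-w_1)$.

1. Set $\xi=C_0n\log(1/W)/m$, for a large absolute constant $C_0$.
2. Call a distribution $P'=w_1'N(\mu_1',\Sigma')+w_2'N(\mu_2',\Sigma')+w_3'Q'$ admissible if $w_2'+w_3'\le W$ and $D(P',P_m)\le\sqrt\xi$.
3. Choose any admissible $P'$ whose $w_3'$ is within $\xi$ of the infimum. Return $\hat\mu_1=\mu_1'$ and $\hat\mu_2=\mu_2'$.

Algorithm 2, listed in Appendix C, is for sample sizes at which only partial recovery is possible. It uses multiplicative weights [18] to find a low-dimensional subspace near $\mu_2$, and then searches that subspace exhaustively. A reduction to a small subspace is also used against additive noise in [19].

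## 3 The Sample Complexity

Throughout, $c$ and $C$ denote positive absolute constants, whose values may change. Define
$$I(t)=e^{-t^2/2}\min\{w_2,\ w_2^2e^{\lambda/2+t\sqrt\lambda}\},$$
$$R=\min_{t\ge0}\Big\{\gamma e^{t^2/2}+\sqrt{\frac{n}{mI(t)}}\Big\},\qquad
R^+=\min_{t\ge0}\,(1+t)^2\Big\{\gamma e^{t^2/2}+\sqrt{\frac{nL}{mI(t)}}\Big\}.$$

**Theorem 3.1 (Accurate recovery).** Under Assumption 1, $R^+\le CL^{3/2}R$, and the following hold.

(i) Every estimator has error at least $cL^{-1/4}\min\{R,1\}$ with probability at least $1/3$ on some instance with $\mu_1=0$ and $\Sigma=I$. This holds even if the weights are known.

(ii) If $R^+\le c$, then on every instance, with probability at least $1-w_2^n$, Algorithm 1 satisfies
$$\|\hat\mu_2-\mu_2\|_\Sigma\le CR^+,\qquad \|\hat\mu_1-\mu_1\|_\Sigma\le C\big(w_3+\sqrt{nL/m}\big).$$

For $0<r<1$, put
$$\tau_0=\min\Big\{\sqrt r,\frac{1-r}{2\sqrt r}\Big\},\qquad
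\kappa_0=\begin{cases}2-2r,&r\le1/3,\\ (1+r)^2/(4r),&r\ge1/3.\end{cases}$$

**Corollary 3.2.** Fix $r,\beta>0$ and $q\in[0,\infty]$. Let $w_2\to0$ with $\lambda=2rL$, $\epsilon=w_2^\beta$ and $\gamma=c_1\epsilon w_2^q$, for a small absolute constant $c_1$. Uniformly in $n\ge2$, the sample complexity of error $\epsilon$ is $n\epsilon^{-2}w_2^{-\kappa+o(1)}$, where $\kappa=1$ if $r\ge1$, and
$$\kappa=2-2r+\big(\sqrt r-\min\{\sqrt q,\tau_0\}\big)^2\quad\text{if }r<1.$$

Thus for $r<1$ the exponent rises from $\kappa_0$ without noise to $2-r$ when $\epsilon\asymp\gamma$. For $r\le1/3$, the factor $w_2^{-2}e^{-\lambda}$ becomes $w_2^{-2}e^{-\lambda/2}$.

The next result describes what can be learned between these two exponents. For $b\in(0,1]$, let $\theta=\sqrt r\,(\sqrt{1-b^2},\,b)\in\mathbb R^2$, and define
$$J_b(d)=1+\|d\|^2+(1-r-2\langle\theta,d\rangle)_+,\qquad
K(b)=\min\{J_b(d):d\in\mathbb R^2,\ \|d\|\le\theta_2+d_2\}.$$

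**Theorem 3.3 (Partial recovery).** Fix $r,\gamma\in(0,1)$, $b\in(0,1]$ and $\kappa>0$. Let $w_2\to0$ with $\lambda=2rL$ and $m=\lceil nw_2^{-\kappa}\rceil$. Suppose that the weights, $\mu_1=0$, $\Sigma=I$ and $\|\mu_2\|=\sqrt\lambda$ are known.

(i) Let $\kappa<K(b)$ and $\eta\in(0,1)$. For all small $w_2$ and all $n\ge2$, every estimator has error at least $(1-\eta)b\sqrt\lambda$ with probability at least $1/3$ on some instance.

(ii) Let $\kappa>K(b)$ and $n\ge w_2^{-3}$. Algorithm 2 has error at most $b\sqrt\lambda+O(1)$ with probability $1-o(1)$, uniformly over instances.

**Lemma 3.4.** Let $b_0=\min\{\frac12,\frac{1-r}{1+r}\}$. Then $K$ is strictly decreasing on $(0,b_0]$, equals $\kappa_0$ on $[b_0,1]$, and tends to $2-r$ as $b\to0$. For $r\le1/3$, its graph on $(0,\frac12]$ is
$$b^{-2}=(2+y)(2+3y+2y^2),\qquad K=2-2r+\frac{2ry^2}{2+3y+2y^2},\qquad y\ge0.$$

So for $n\ge w_2^{-3}$, the minimax error divided by $\sqrt\lambda$ tends to $1$ when $\kappa<\kappa_0$. The limit jumps to $b_0$ at $\kappa_0$, and then decreases to $0$ as $\kappa$ approaches $2-r$.

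**Remark 1.** The separation assumed in [1] implies $\lambda\ge2L$, and then $R^+=\gamma+\sqrt{nL/(mw_2)}$. The leading term $n/(w_2\epsilon^2)$ of [1] is therefore optimal up to logarithms, and it is unattainable for any fixed $r<1$. The $\sqrt n$ in the separation is statistically unnecessary. So are the condition number and the $n^2$ samples required there for general $\Sigma$.

### 3.1 Main Ideas of the Proof

**Notation.** From now on, $w=w_2$, $\Delta=\sqrt\lambda$ and $\ell=\sqrt{2L}$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. For a positive random variable $F$, let $\operatorname{Ent}F=\mathbb E[F\log(F/\mathbb EF)]$.

When $r<1$, the dominant component outweighs the rare one even at $\mu_2$. The informative samples lie $t$ standard deviations beyond $\mu_2$, and $I(t)$ measures their information. They form only about an $e^{-t^2/2}$ fraction of the rare component, so relying on them multiplies the effect of the noise by about $e^{t^2/2}$. The rate $R$ balances these two effects.

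To obtain the factor $n$ in the lower bounds, the noise must hide all directions at once, although it can only add mass. We use it to raise the density of the rare component to a common floor. The first lemma is a standard form of Fano's method, and the second is the construction.

**Lemma 3.5.** Let $\eta\in(0,1)$. Suppose that $m\,\mathrm{KL}(P_u\|P_*)\le\eta N/100$ for all unit vectors $u\in\mathbb R^N$. For every estimator based on $m$ samples, there is a $u$ for which $\|\hat u-u\|\ge1-\eta$ with probability at least $1/3$.

*Proof.* Draw $u$ uniformly. The event $\|\hat u-u\|<1-\eta$ implies $\langle\hat u/\|\hat u\|,u\rangle\ge\sqrt\eta$. For samples from $P_*$, this has probability at most $\min\{\frac12,e^{-N\eta/2}\}$, by the usual bound on spherical caps. For samples from $P_u$, Pinsker's inequality and data processing bound its probability by
$$\min\Big\{\frac12+\sqrt{\frac{N\eta}{200}},\ \frac{N\eta/100+\log2}{N\eta/2}\Big\}.$$
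The first term is below $2/3$ if $N\eta\le5$, and the second is below $2/3$ otherwise. ∎

**Lemma 3.6 (Masking).** Let $a\ge0$, $\rho>0$ and $\eta\in(0,1)$. Put $f(s)=w_1\phi(s+a)$, $g(s)=w\phi(s)$ and $\Lambda=e^{\rho Z-\rho^2/2}$, where $Z\sim N(0,1)$. Suppose that a function $\nu\ge0$ satisfies
$$\int\mathbb E(\nu-g\Lambda)_+\,ds\le w_3,\qquad
k:=\int\operatorname{Ent}\big(f+\max\{g\Lambda,\nu\}\big)\,ds\le\frac{\eta(n-1)}{100m}.$$
Then every estimator has error at least $(1-\eta)\rho$ with probability at least $1/3$ on some instance with $\mu_1=0$, $\Sigma=I$ and $\|\mu_2\|^2=a^2+\rho^2$.

*Proof.* Write $x=(a+s,y)$. For a unit $u\in\mathbb R^{n-1}$, take $\mu_2=(a,\rho u)$ and $Z=\langle u,y\rangle$. With respect to $ds\otimes N(0,I_{n-1})$, the two weighted components have densities $f$ and $g\Lambda$. Add noise with density $(\nu-g\Lambda)_+$, and put the unused noise mass at the origin. Call the result $P_u$.

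Obtain $P_*$ by averaging the density over $y$ and keeping the atom. It does not depend on $u$, and $\mathrm{KL}(P_u\|P_*)=k$. Apply Lemma 3.5. ∎

For Theorem 3.3(ii), each candidate mean bets on a region in its own tail. We cancel the bets at points where too many candidates would win together. The noise then cannot reward many wrong candidates, and it cannot remove the samples that reward the right one. The constraint $\|d\|\le\theta_2+d_2$ describes both the region that the floor leaves exposed and the region where these bets succeed. Complete proofs are in the appendices.

## 4 Sensitivity

In [1], an inexact input $w_1'$ adds a term proportional to $|w_1'-w_1|/w_2$ to the error bound. Algorithm 1 has no such term. If $(1-w_1')/(1-w_1)\in[\frac12,2]$, then $W=2(1-w_1')$ is a valid input and Theorem 3.1 applies unchanged.

Partial recovery, however, is sensitive to the model of noise.

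**Proposition 4.1.** Fix $r,\gamma,\eta\in(0,1)$ and $0<\kappa<2-r$. Let $\lambda=2rL$ and $m=\lceil nw^{-\kappa}\rceil$. Suppose that the samples may come from any law within total variation distance $\gamma w$ of $(1-w)N(0,I)+wN(\mu_2,I)$, where $\|\mu_2\|=\sqrt\lambda$. For small $w$, every estimator has error at least $(1-\eta)\sqrt\lambda$ with probability at least $1/3$ on some instance.

For two hypotheses, additive and total-variation noise have equivalent sample complexities up to a factor of two in the noise level [13]. Here, for error $\frac12\sqrt\lambda$ and $n\ge w^{-3}$, they differ by a power of $1/w$. This holds even when additive noise at level $0.99w$ is compared with total-variation noise at level $0.01w$.

## 5 Numerical Illustrations

The tables evaluate the formulas above. The first gives the two extreme exponents and the relative error just above the lower one.

| $r$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
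|---|---|---|---|---|
| Without noise, $\kappa_0$ | $3/2$ | $4/3$ | $9/8$ | $49/48$ |
| With noise, $2-r$ | $7/4$ | $5/3$ | $3/2$ | $5/4$ |
| $b_0$ | $1/2$ | $1/2$ | $1/3$ | $1/7$ |

The second gives the limiting minimax error in Theorem 3.3, for $r=1/3$ and $n\ge w^{-3}$. The values are the same for every fixed $\gamma\in(0,1)$.

| $\kappa$ | $<4/3$ | $\downarrow4/3$ | $11/8$ | $10/7$ | $3/2$ | $>5/3$ |
|---|---|---|---|---|---|---|
| Error$/\sqrt\lambda$ | $1$ | $1/2$ | $1/\sqrt{10}$ | $1/\sqrt{21}$ | $1/8$ | $0$ |

Throughout $4/3<\kappa<5/3$, the corresponding limit is $0$ without noise and $1$ under total-variation noise.

## 6 Discussion

For $\lambda\ge2\log(1/w_2)$, the costs of imbalance and of noise add, up to logarithms. Below that separation they interact, and Theorems 3.1 and 3.3 give the resulting exponents.

Three questions remain. The two sides of Theorem 3.1 differ by a factor of up to $L^{7/4}$. Theorem 3.3(ii) needs a known dominant component and a large dimension, and we have not optimised the condition $n\ge w_2^{-3}$. Finally, we do not address which of these rates can be reached in polynomial time.

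## References

[1] J. Xu, J. Marecek. Parameter estimation in Gaussian mixture models with malicious noise, without balanced mixing coefficients. arXiv:1711.08082.

[2] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[3] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[4] A. Bakshi et al. Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119.

[5] A. Liu, A. Moitra. Settling the robust learnability of mixtures of Gaussians. arXiv:2011.03622.

[6] D. Dmitriev et al. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792.

[7] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.

[8] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

[9] T. Cai, J. Jin, M. Low. Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.*, 2007.

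[10] S. Gadat, J. Kahn, C. Marteau, C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. arXiv:1604.00306.

[11] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[12] P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[13] S. Vallinayagam, A. Pensia, V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

[14] N. Meinshausen, J. Rice. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.*, 2006.

[15] C. Canonne et al. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

[16] K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

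[17] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[18] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 1994.

[19] I. Diakonikolas et al. Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*, 2018.

[20] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 2001.

## A Proof of Theorem 3.1 and Corollary 3.2

Extend $I$ to all real arguments by the same formula. The function $\log I(s)+s^2/2$ is concave, with slopes $\Delta$ and $0$. The maximum of $I$ is at
$$T=\min\{\Delta,(L/\Delta-\Delta/2)_+\}.$$
If $T>0$, then $T\Delta+\lambda/2\le L$, so $\lambda<2L$ and $T^2\le2L/3$. The minima defining $R$ and $R^+$ are attained in $[0,T]$, which gives $R^+\le CL^{3/2}R$. For $t\in[0,T]$,
$$I(s)\le I(t)e^{-(s-t)^2/2}\ \text{ if }s\le t\text{ or }t=T,\qquad I(s)\le I(t)e^{\Delta(s-t)}\ \text{ if }s\ge t.\tag{1}$$

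### A.1 The lower bound

We use Lemma 3.6 with $a=\Delta$, $\eta=\frac12$ and $\rho\le1$. Since $\operatorname{Ent}F\le\operatorname{Var}F/\mathbb EF$ and $g^2/(f+g)\le I$,
$$k\le\int I(s)\operatorname{Var}\big(\max\{\Lambda,\nu(s)/g(s)\}\big)\,ds.\tag{2}$$
Write $R_1(t)=\gamma e^{t^2/2}$ and $R_2(t)=\sqrt{n/(mI(t))}$.

**Case 1: $R_1(0)\ge R_2(0)$.** Then $R\le2\gamma$. The Gaussians with means $\Delta e_1\pm\gamma e_2$ are within total variation distance $\gamma$. Noise of mass at most $w_3$ can therefore raise either weighted density to their pointwise maximum. The two instances are then identical, and on one of them the error is at least $\gamma$ with probability at least $\frac12$.

**Case 2: $R_1(T)\le R_2(T)$.** Then $R\le2R_2(T)$. With $\nu=0$, (1) and (2) give $k\le C\rho^2I(T)$. Lemma 3.6 applies with $\rho=c\min\{1,R_2(T)\}$.

**Case 3.** Otherwise $R_1(t)=R_2(t)\ge R/2$ for some $t\in(0,T)$, and $\Delta\le\sqrt{2L}$. Set $\rho=c\Delta^{-1/2}\min\{1,R_1(t)\}$. Take $\nu(s)=0$ for $s\le t$, and
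$$\nu(s)=g(s)\exp\big(2\rho\sqrt{\Delta z}+3\rho^2/2\big)\quad\text{for }z=s-t>0.$$
Since $\rho\sqrt\Delta\le1\le\Delta$, for $z>0$ we have
$$\mathbb E(\nu/g-\Lambda)_+\le(\nu/g-1)+\mathbb E|\Lambda-1|\le C\rho\sqrt\Delta\,(1+\sqrt z)e^{2\sqrt z}.$$
Also $g(s)\le we^{-t^2/2}\phi(z)$. So the noise has mass at most $C\rho\sqrt\Delta\,we^{-t^2/2}\le w_3$.

For $z>0$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\big(\max\{\Lambda,\nu/g\}\big)\le\rho^2\,\mathbb E[\Lambda^2;\Lambda>\nu/g]=\rho^2e^{\rho^2}\bar\Phi(2\sqrt{\Delta z})\le C\rho^2e^{-2\Delta z}.$$
For $s\le t$, the variance is at most $C\rho^2$. By (1) and (2), $k\le C\rho^2I(t)\le Cc^2n/m$. Lemma 3.6 applies for small $c$, and $\rho\ge c'L^{-1/4}\min\{1,R\}$. ∎

### A.2 The upper bound

The constants in this subsection do not depend on $c_0$, which is chosen last. We have $w\le W\le8w$, and $R^+\le c$ implies $\xi\le w$.

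**Step 1: Concentration.** We use the following theorem of [20]. Let a class of sets have VC dimension $v$, and let $\nu\le\frac12$. If $m\ge C\alpha^{-2}\nu^{-1}(v\log\frac1\nu+\log\frac1\delta)$, then with probability at least $1-\delta$ every set in the class satisfies
$$|P_m(A)-P(A)|\le\alpha\,(P_m(A)+P(A)+\nu).$$

The class $\mathcal A$ has VC dimension $O(n)$. Apply the theorem to the $O(L)$ values $\nu=2^jW^2\le\frac12$, $j\ge0$, with $\alpha=\frac18\sqrt{\xi/\nu}$. The conclusion is trivial when $\alpha\ge1$. For large $C_0$, all the conclusions hold together with probability at least $1-w^n$.

Given $A$, put $\sigma=P_m(A)+P(A)+W^2$ and choose $\nu\in[\sigma/12,\sigma]$. This gives $|P_m(A)-P(A)|\le\sqrt{\xi\sigma}$, and hence $D(P,P_m)\le\sqrt\xi$.

On this event $P$ is admissible. So the output satisfies $w_3'\le w_3+\xi$ and $D(P,P')\le2\sqrt\xi$. Let $G=P-w_3Q$ and $G'=P'-w_3'Q'$. Using $2\sqrt{\xi w_3}\le\xi+w_3$, we obtain
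$$|G(A)-G'(A)|\le C\Big(w_3+\xi+\sqrt{\xi(G(A)+w^2)}\Big),\qquad A\in\mathcal A.\tag{3}$$

**Step 2: The dominant component.** By affine invariance, assume $\mu_1=0$, $\Sigma=I$ and $\mu_2=\Delta'e_1$ with $\Delta'\ge\Delta$. Define
$$M=wN(\mu_2,I)-w_2'N(\mu_2',I),\qquad M_*=\sup_{A\in\mathcal A}|M(A)|,\qquad h=\min\{1,\|\mu_1'\|+\|\Sigma'-I\|_{\rm op}\}.$$
Then $M_*\le8w$ and $|w_1-w_1'|\le M_*+w_3+\xi$. Moreover,
$$G-G'=M+(w_1-w_1')N(0,I)+w_1'[N(0,I)-N(\mu_1',\Sigma')]+w_2'[N(\mu_2',I)-N(\mu_2',\Sigma')].\tag{4}$$
Each $A\in\mathcal A$ depends on a two-dimensional projection. The Hellinger distance between the projected Gaussians therefore gives
$$\Big|\sqrt{N(0,I)(A)}-\sqrt{N(\mu_1',\Sigma')(A)}\Big|\le Ch,\qquad |N(\mu_2',I)(A)-N(\mu_2',\Sigma')(A)|\le Ch.\tag{5}$$

Conversely, the distribution functions of $N(0,1)$ and $N(a,\sigma^2)$ differ by at least $c\min\{1,|a|+|\sigma^2-1|\}$ at $0$ or at $1$. So $N(0,I)$ and $N(\mu_1',\Sigma')$ differ by at least $ch$ on some half-space. Evaluating (4) there gives $h\le C(w_3+\sqrt\xi+M_*+wh)$, and thus
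$$h\le C(w_3+\sqrt\xi+M_*).\tag{6}$$

**Step 3: The tail.** Fix $t\in[0,T]$. Let $B=\{x_1\ge\Delta'+t\}$, $p=\bar\Phi(t)$ and $p_1=\bar\Phi(t+\Delta)$. Define
$$M_t=\sup\{|M(A)|:A\in\mathcal A,\ A\subseteq B\},\qquad \zeta=w_3+\xi+\sqrt{\xi(wp+p_1)}.$$
We have $p\ge ce^{-t^2/2}/(1+t)\ge w$, because $t^2\le2L/3$. For $A\subseteq B$, we have $N(0,I)(A)\le p_1$ and $G(A)\le wp+p_1$. So (3)–(5) give
$$M_t\le C\big(\zeta+|w_1-w_1'|p_1+h\sqrt{p_1}+h^2+wh\big).$$
Substituting (6), and using $M_*\le8w$ and $w^2\le wp$, we get
$$M_t\le C\zeta+C(w+\sqrt{p_1})M_*.\tag{7}$$

**Step 4: The tail determines the rare component.** Put $z=\mu_2'-\mu_2=(z_1,z_\perp)$, $\omega=w_2'/w$ and $\eta=M_t/(wp)$. We claim that
$$\min\{1,\|z\|\}\le C(1+t)\eta,\qquad M_*\le Cw(1+t)^2\eta.\tag{8}$$
Both claims are trivial unless $\eta$ is below a small constant, which we now assume.

The hazard rate $H=\phi/\bar\Phi$ is increasing, satisfies $H(x)\le1+x_+$, and has derivative at least $c$ on $[-1,\infty)$. As in [9], we separate weight from location by using two thresholds. Let $t'=t+1/(1+t)$, so that $\bar\Phi(t')\ge e^{-2}p$. Evaluating $M$ on $\{x_1\ge\Delta'+s\}$ gives
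$$|\log\omega+\log\bar\Phi(s-z_1)-\log\bar\Phi(s)|\le C\eta,\qquad s\in\{t,t'\}.\tag{9}$$
Subtracting the two cases yields
$$\Big|\int_0^{z_1}[H(t'-x)-H(t-x)]\,dx\Big|\le C\eta.$$
The integrand is positive, and it is at least $c/(1+t)$ for $|x|\le1$. Hence $\min\{1,|z_1|\}\le C(1+t)\eta$.

Next, for $A_\pm=B\cap\{\pm\langle z_\perp,x_\perp\rangle\ge0\}$,
$$2M_t\ge M(A_-)-M(A_+)=w\omega\bar\Phi(t-z_1)\,(2\Phi(\|z_\perp\|)-1).$$
By (9), $\omega\bar\Phi(t-z_1)\ge p/2$. So $\min\{1,\|z_\perp\|\}\le C\eta$, which proves the first claim.

The second claim follows from $M_*\le8w$ unless $(1+t)^2\eta$ is small. In that case $\|z\|\le C(1+t)\eta<1$, and (9) gives $|\log\omega|\le C\eta+(2+t)|z_1|\le C(1+t)^2\eta$. Now use $M_*\le w(\|z\|+|\omega-1|)$.

**Step 5: Conclusion.** By (8), the last term of (7) is at most $M_t$ times
$$C(1+t)^2(w+\sqrt{p_1})/p\le CL^{3/2}w^{2/3}+C\Delta^3e^{-\lambda/4}.$$
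Here we used $t^2\le2L/3$, $t\le\Delta$ and $p_1\le e^{-(t+\Delta)^2/2}$. For small $c_0$ this factor is at most $\frac12$. Hence $M_t\le C\zeta$ for every $t\in[0,T]$.

At $t=0$, (8) now gives $M_*\le C(w_3+\sqrt\xi)$. With (6), this proves the bound for $\hat\mu_1$.

Finally, let $t$ attain $R^+$. Since $p_1\le pe^{-\lambda/2-t\Delta}$,
$$X:=\frac{\sqrt{\xi(wp+p_1)}}{wp}\le C\sqrt{\frac{(1+t)\xi}{I(t)}}\le1,\qquad \frac{\xi}{wp}\le X^2\le X.$$
By (8), $\min\{1,\|z\|\}\le C(1+t)(\gamma/p+X)\le CR^+<1$. ∎

### A.3 The corollary

If $r\ge1$, then $T=0$ and $I(0)=w$, and the claim is immediate from Theorem 3.1.

If $r<1$, then $T=\tau_0\ell$, and $I(\tau\ell)=w^{2-2r+(\sqrt r-\tau)^2}$ for $\tau\le\tau_0$. The first term of $R$ at $t=\tau\ell$ is $c_1\epsilon w^{q-\tau^2}$.

For the upper bound, use $t=0$ if $q=0$. Otherwise use $\tau$ arbitrarily close to $\min\{\sqrt q,\tau_0\}$ from below.

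For the lower bound, $I\le w^{\kappa_0}$ settles the case $\sqrt q\ge\tau_0$. Otherwise fix $\tau\in(\sqrt q,\tau_0)$. For $t\ge\tau\ell$, the first term of $R$ exceeds $\epsilon$ by a power of $1/w$. For $t\le\tau\ell$, we have $I(t)\le I(\tau\ell)$. Apply Theorem 3.1(i) and let $\tau\downarrow\sqrt q$. ∎

## B Proof of Lemma 3.4

The constraint in $K(b)$ is equivalent to
$$d_1^2\le\theta_2^2+2\theta_2d_2.\tag{10}$$
It defines a convex set containing $0$. Since $J_b(0)=2-r$, the minimiser has norm at most $1$.

The function $J_b$ is strictly convex. Its unconstrained minimum $\kappa_0$ is attained at $\tau_0\theta/\sqrt r$. This point is feasible exactly when $b\ge\tau_0/(\tau_0+\sqrt r)=b_0$.

For monotonicity, let $b=\sin\psi<b'=\sin\psi'$, with $\psi,\psi'\in(0,\pi/2]$. Let $d$ be the minimiser for $b$, at angle $\varphi$ from $\theta$. Let $d'$ have the same norm and polar angle $\min\{\psi'+\varphi,\pi/2\}$. Its angle from $\theta(b')$ is at most $\varphi$, so $J_{b'}(d')\le K(b)$. Also
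$$d_2\le\|d\|\sin\min\{\psi+\varphi,\pi/2\}\le d_2',$$
so $d'$ is strictly feasible for $b'$. If $K(b)>\kappa_0$, moving $d'$ slightly towards the unconstrained minimiser shows that $K(b')<K(b)$.

For $\|d\|\le1$, (10) gives $\langle\theta,d\rangle\le C\sqrt b$. Hence $K(b)\to2-r$ as $b\to0$.

Finally, let $r\le1/3$. We have $J_b(d)\ge2-2r+\|d-\theta\|^2$, with equality when $\|d\|\le\sqrt r$. The projection of $\theta$ onto (10) has norm at most $\sqrt r$, so it is the minimiser. With $y$ as in the lemma, $\theta=b\sqrt r\,((1+y)\sqrt{3+2y},\,1)$. The point $d=b\sqrt r\,(\sqrt{3+2y},\,1+y)$ lies on the boundary of (10), and $\theta-d=y(d_1,-\theta_2)$ is an outward normal. So $d$ is the projection, and $\|\theta-d\|^2=2ry^2/(2+3y+2y^2)$. ∎

## C Proof of Theorem 3.3

In this appendix, asymptotic notation may depend on the fixed parameters. It is uniform in $n$, $\mu_2$ and $Q$.

### C.1 The lower bound

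Use Lemma 3.6 with $(a,\rho)=\ell\theta$ and $\nu(s)=w_3e^{-|s|}/2$. The noise has mass at most $\int\nu=w_3$, and $\rho=b\Delta$.

Let $F=f+\max\{g\Lambda,\nu\}$ and $F_0=f+\nu\le F$. The variational formula for entropy gives
$$\operatorname{Ent}F\le\mathbb E\Big[F\log\frac F{F_0}-F+F_0\Big]\le\mathbb E\Big[(F-F_0)\log\frac F{F_0}\Big]\le\mathbb E\Big[g\Lambda\log\Big(1+\frac{g\Lambda}f\Big);\,g\Lambda>\nu\Big].$$
Substitute $(s,Z-\rho)=\ell d$, and let $U=\{d:g\Lambda>\nu\}$. Then
$$k\le\frac{\ell^2}{2\pi}\int_Uw^{1+\|d\|^2}\log\big(1+w^{1-r-2\langle\theta,d\rangle}/w_1\big)\,\mathrm dd.$$

The region $\|d\|>2$ contributes at most $w^{5-o(1)}$. For $\|d\|\le2$, the integrand is at most $CLw^{J_b(d)}$, and $d\in U$ implies (10) up to an additive $O(1/\ell)$. By compactness, $k\le w^{K(b)-o(1)}$. Thus $mk=o(n)$, and Lemma 3.6 applies. ∎

### C.2 The algorithm

Since $1\le K(b)<2$, we may discard samples and assume $1<\kappa<2$.

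There is a $\delta>0$ such that every $b'\in[b,1]$ admits a vector $d$ with
$$\|d\|\le2,\qquad J_{b'}(d)\le\kappa-2\delta,\qquad y:=\theta_2(b')+d_2>0,\qquad\|d\|^2\le y^2-2\delta.\tag{11}$$
Indeed, start from the minimiser for $b'$, whose value is at most $K(b)$. Adding a small $\sigma>0$ to $d_2$ raises $J_{b'}$ by at most $3\sigma$, and raises $y^2-\|d\|^2$ by at least $2b\sqrt r\,\sigma$.

Call a vector $v$ of norm $\Delta$ *far* from a subspace $V$ if $b':=\operatorname{dist}(v,V)/\Delta\ge b$. For such a $v$, take $\theta=\theta(b')$, and take $d$ and $y_v=y$ from (11). Let $u_v$ be the direction of the component of $v$ orthogonal to $V$. Choose a unit $e_v\perp u_v$ with $v=\ell(\theta_1e_v+\theta_2u_v)$. The region and the stake of $v$ are
$$A_v=\big\{x:\|(\langle e_v,x\rangle,\langle u_v,x\rangle)-\ell(\theta+d)\|\le1\big\},\qquad\eta_v=w^{\kappa-\delta-1-\|d\|^2}.$$

**Algorithm 2 (Partial recovery).**

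1. Let $\Theta$ be a $1$-net of the sphere of radius $\Delta$, with $|\Theta|\le(1+2\Delta)^n$. Let $\pi_1$ be uniform on $\Theta$.
2. For $i=1,\dots,m'=\lfloor m/2\rfloor$:
   - Let $V_i$ be spanned by the eigenvectors of $\sum_v\pi_i(v)vv^T$ with eigenvalues above $w^2$.
   - Put $F=\sum_{v\text{ far from }V_i}\pi_i(v)\eta_v\mathbf 1_{A_v}$ and $S=\{F\le w^{\kappa-1}\}$.
   - Put $g_v=\eta_v\mathbf 1_{A_v\cap S}$ for far $v$, and $g_v=0$ otherwise.
   - Put $Y_v=g_v(x_i)-w_1\int g_v\,dN(0,I)$, and set $\pi_{i+1}(v)\propto\pi_i(v)(1+Y_v)$.
3. Let $V=V_i$ for a uniformly random $i\le m'$.
4. Let $\tilde P$ be the empirical law of the remaining samples, and let $\zeta=(1-\gamma)w/4$. Return any $\hat\mu_2\in V$ such that every half-space $A$ with normal in $V$ satisfies
$$-\zeta\le\tilde P(A)-w_1N(0,I)(A)-wN(\hat\mu_2,I)(A)\le w_3+\zeta.$$

### C.3 The upper bound

Fix $v^*\in\Theta$ within distance $1$ of $\mu_2$. For far $v$, we have $N(0,I)(A_v)=w^{\|\theta+d\|^2+o(1)}$. Also $J_{b'}(d)$ is the larger of $1+\|d\|^2$ and $2+2\|d\|^2-\|\theta+d\|^2$. So (11) gives
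$$\eta_v\le w^\delta,\qquad\eta_v^2N(0,I)(A_v)\le w^{\kappa-o(1)},\qquad\eta_vw^{y_v^2}\le w^{\kappa-1+\delta}.\tag{12}$$
In particular $|Y_v|\le w^\delta$, so the weights stay positive. If $v^*$ is far, then
$$w\,\eta_{v^*}N(\mu_2,I)(A_{v^*})=w^{\kappa-\delta+o(1)}.\tag{13}$$

Fix a round $i$, and condition on the earlier samples.

**Claim 1.** If $v^*$ is far, then $N(\mu_2,I)(S\mid A_{v^*})\ge\frac12$ for small $w$.

*Proof.* By the choice of $V_i$,
$$\sum_{v\text{ far}}\pi_i(v)u_vu_v^T\preceq(b\Delta)^{-2}w^2I\preceq w^2I.$$
Let $\Pi$ project onto the span of $e_{v^*}$ and $u_{v^*}$. By Markov's inequality, the far $v$ with $\|\Pi u_v\|>1/\ell$ have total weight at most $2\ell^2w^2$.

Consider any other far $v$, and let $X\sim N(\mu_2,I)$ be conditioned on $A_{v^*}$. Then $\|\Pi X\|\le4\ell$. The vector $(I-\Pi)X$ is unaffected by the conditioning, and its mean has norm at most $1$. So $\langle u_v,X\rangle$ is at most $5$ plus a centred Gaussian of variance at most $1$.

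Membership in $A_v$ requires $\langle u_v,X\rangle\ge\ell y_v-1$. This has conditional probability at most $\bar\Phi(\ell y_v-6)\le w^{y_v^2-o(1)}$. By (12),
$$\mathbb E[F(X)\mid X\in A_{v^*}]\le w^{\kappa-1+\delta-o(1)}+2\ell^2w^2=o(w^{\kappa-1}).$$
Markov's inequality proves the claim. ∎

**Claim 2.** For small $w$,
$$\mathbb E\log\frac{\pi_{i+1}(v^*)}{\pi_i(v^*)}\ge w^{\kappa-\delta/2}\,\mathbf 1\{v^*\text{ is far}\}-2w^\kappa.$$

*Proof.* The normalising factor of the update is $1+\bar Y$, where $\bar Y=\sum_v\pi_i(v)Y_v$. For every $Q$,
$$\mathbb E\log(1+\bar Y)\le\mathbb E\bar Y=\int_SF\,d\big(wN(\mu_2,I)+w_3Q\big)\le2w^\kappa.$$
If $v^*$ is not far, then $Y_{v^*}=0$ and we are done.

Otherwise, since the noise contributes non-negatively, Claim 1 and (13) give
$$\sigma:=\mathbb EY_{v^*}=\int g_{v^*}\,d\big(wN(\mu_2,I)+w_3Q\big)\ge w^{\kappa-\delta+o(1)}.$$
By (12),
$$\mathbb EY_{v^*}^2\le\int g_{v^*}^2\,dP+\sigma^2\le w^{\kappa-o(1)}+2w^\delta\sigma\le\sigma/2.$$
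Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, we get $\mathbb E\log(1+Y_{v^*})\ge\sigma/2\ge w^{\kappa-\delta/2}$. ∎

Now sum Claim 2 over the rounds. The total increase of $\log\pi_i(v^*)$ is at most $\log|\Theta|$, and $m'w^\kappa\ge n/3$. Therefore
$$\Pr(v^*\text{ is far from }V)\le w^{\delta/2}\big(2+3\log(1+2\Delta)\big)=o(1).$$
So $\operatorname{dist}(\mu_2,V)\le b\Delta+1$ with probability $1-o(1)$.

It remains to analyse Step 4. Taking traces gives $\dim V\le\lambda w^{-2}$, while $m\ge w^{-3-\kappa}$. By the VC inequality, with probability $1-o(1)$ we have $|\tilde P(A)-P(A)|\le\zeta$ for all half-spaces with normal in $V$. The projection $\Pi_V\mu_2$ is then a valid output. Any valid output satisfies
$$|N(\hat\mu_2,I)(A)-N(\Pi_V\mu_2,I)(A)|\le\frac{w_3+2\zeta}w=\frac{1+\gamma}2<1$$
on all these half-spaces. The half-space that bisects the two means shows that $\|\hat\mu_2-\Pi_V\mu_2\|=O(1)$. The total error is at most $b\Delta+O(1)$. ∎

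## D Proof of Proposition 4.1

Fix $t\ge0$ with $\bar\Phi(t)\le\gamma$. For a unit $u\in\mathbb R^n$, take $\mu_2=\Delta u$. Remove the part of the rare component on which $\langle u,x\rangle>\Delta+t$, and give its mass to $N(0,I)$. This changes the law by at most $\gamma w$ in total variation.

Relative to $N(0,I)$, the resulting law $P_u$ has density $1+w(\Lambda-\mathbb E\Lambda)$, where
$$\Lambda(x)=e^{\Delta\langle u,x\rangle-\lambda/2}\,\mathbf 1\{\langle u,x\rangle\le\Delta+t\}$$
and the expectation is under $N(0,I)$. Since $\mathbb E\Lambda\le1$ and $\Lambda\le e^{\lambda/2+t\Delta}$,
$$\mathrm{KL}(P_u\|N(0,I))\le w^2\,\mathbb E\Lambda^2\le w^2e^{\lambda/2+t\Delta}=w^{2-r-o(1)}.$$
For $\kappa<2-r$, this is $o(n/m)$, and Lemma 3.5 applies with $N=n$. ∎
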